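# THE COMPLEXITY OF CONVERGENCE CONDITIONS AND OPTIMAL PARAMETERS OF GRADIENT-BASED ITERATIVE ALGORITHMS FOR SYLVESTER TENSOR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence interval and the optimal parameter of the gradient-based iterative (GI) algorithm for a Sylvester tensor equation are known in terms of a matrix whose size is the number of unknowns. We ask whether they can be obtained efficiently from the small coefficient matrices. When the order $d$ is part of the input, we prove that deciding whether the GI algorithm converges for a given parameter is PSPACE-complete, even for coefficient matrices of bounded size that are arbitrarily close to the identity. With an inverse polynomial margin, deciding divergence is QMA-complete. Both statements also hold for the diagonal GI (DGI) algorithm with symmetric positive definite coefficients. For every fixed $d\ge2$ and sparse coefficients of size $L$, the strong exponential time hypothesis implies that these convergence tests need time $L^{d-o(1)}$ in the worst case. The same conditional bound holds for the new modified GI (NMGI) algorithm of order three, and for estimating the condition number within any constant factor. Lastly, we show that the optimal GI parameter can be approximated to every fixed relative accuracy in polynomial time.

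**Keywords** Sylvester tensor equation, optimal parameter, DGI algorithm, Kronecker sum, condition number, computational complexity.

**MSC(2010)** 65F10, 65F35, 15A69, 68Q17.

## 1. Introduction

This paper concerns the Sylvester tensor equation of order $d\ge 2$,

$$\mathcal Y\times_1V_1+\mathcal Y\times_2V_2+\cdots+\mathcal Y\times_dV_d=\mathcal W,\tag{1.1}$$

with given $V_j\in\mathbb R^{L_j\times L_j}$ and $\mathcal W\in\mathbb R^{L_1\times\cdots\times L_d}$. The case $d=2$ is the Sylvester matrix equation, and higher orders arise from separable partial differential equations. After vectorization, the matrix of (1.1) is the Kronecker sum $M=V_1\oplus\cdots\oplus V_d$, of size $L_1\cdots L_d$.

The gradient-based iterative (GI) algorithm was introduced for matrix equations by Ding and Chen [9], and its best convergence rate was studied by Zhou, Lam and Duan [26]. Chen and Lu [8] extended it to (1.1), and Zhang and Wang [25] gave relaxed versions. For $d=3$, Li, Huang, Cui and Zheng [19] expressed the convergence interval and the optimal parameter of the GI algorithm through the extreme eigenvalues of $M^TM$. They also proposed the diagonal GI (DGI) and new modified GI (NMGI) algorithms, with sufficient conditions for convergence. They left open the necessary and sufficient conditions for DGI and the convergence interval of NMGI.

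These algorithms are designed to avoid the large matrix $M$, yet their exact convergence theory refers to it. One would like criteria that can be evaluated on $V_1,\dots,V_d$, and there is reason to expect them. The eigenvalues of $M$ are sums of eigenvalues of the $V_j$. For symmetric positive definite $V_j$ with diagonal parts $D_j$, the damped Jacobi iteration with parameter $\gamma>0$ converges exactly when $\sum_j\lambda_{\min}(2D_j-\gamma V_j)>0$. For the singular values of $M$, however, the literature offers bounds and estimators [4, 7, 21] and no general reduction to the modes.

We prove that, under standard complexity assumptions, no efficient exact criterion exists. The results are as follows.

- **Variable order (Theorem 4.1).** Deciding convergence for a given parameter is PSPACE-complete for GI, and for DGI with symmetric positive definite coefficients. With an inverse polynomial margin, deciding divergence is complete for QMA, the quantum analogue of NP. The optimal parameters and both extreme singular values of $M$ are correspondingly hard to compute. This holds for $V_j$ of bounded size in any fixed neighborhood of the identity, so it is not caused by ill-conditioning.
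- **Fixed order (Theorems 5.1 and 5.2).** Assume the strong exponential time hypothesis (SETH). For each $d\ge2$ and block diagonal coefficients of size $L$ with small blocks, these convergence problems cannot be solved in time $O(L^{d-\eta})$ for any $\eta>0$. The same holds for NMGI when $d=3$, and for approximating the condition number of $M$ within a factor $2^{(\log L)^{1/3}}$. The exponent $d$ is exact.
- **Fixed accuracy (Theorem 6.1).** For every fixed $\varepsilon>0$, the optimal GI parameter can be computed to relative error $\varepsilon$ in polynomial time, with $d$ part of the input.

The closest earlier results concern operators with interacting factors. Estimating an extreme eigenvalue of a two-local Hamiltonian is QMA-complete [17, 20], and the local Hamiltonian problem becomes PSPACE-complete at exponential precision [10]. Yang, Leng, Wu and Lin [24] proved that pseudospectral membership is QMA-complete for non-Hermitian operators whose terms act on four qubits. In a Kronecker sum the terms act on disjoint factors, so there is no interaction. Our main tool, Theorem 3.1, shows that its extreme singular values nevertheless encode the largest eigenvalue of any symmetric sum of two-mode products.

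We borrow the method of perturbative gadgets from [17]. Selecting pairs by matching frequencies, as in Lemma 3.2, is a familiar idea in quantum simulation; see [12]. Section 5 uses the variable splitting of Williams [22], and the polynomial protocol of Aaronson and Wigderson [1] in the way introduced in [2, 15]. Section 6 uses approximate joint measurement of almost commuting matrices, as in [11]. An approximation scheme for a related class of spin Hamiltonians was given in [3].

Section 2 collects the notation and the cited results. Section 3 proves the embedding theorem, which is applied to variable and fixed order in Sections 4 and 5. Section 6 gives the approximation scheme, and Section 7 concludes.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $X^+$ is the Moore–Penrose inverse, $\preceq$ is the semidefinite order, and $\kappa(M)=\sigma_{\max}(M)/\sigma_{\min}(M)$. Computational inputs are rational numbers written in binary.

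We write $X^{(j)}$ for the Kronecker product with $X$ in mode $j$ and identities elsewhere, and omit the superscript when the mode is clear. The Kronecker sum of $X_1,\dots,X_d$ is $X=\bigoplus_jX_j=\sum_jX_j^{(j)}$. In particular $D=\bigoplus_jD_j$, where $D_j$ is the diagonal part of $V_j$. We also use

$$\mathsf x=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \mathsf z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad J=\mathsf x\mathsf z=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

Let $\mathcal R(\mathcal Y)=\mathcal W-\sum_j\mathcal Y\times_jV_j$ and $\gamma>0$.

**Definition 2.1** ([8, 19], stated there for $d=3$). One step of the GI algorithm adds $\frac\gamma d\sum_j\mathcal R(\mathcal Y)\times_jV_j^T$ to $\mathcal Y$. The DGI algorithm uses $D_j$ in place of $V_j^T$. For $d=3$, one step of the NMGI algorithm computes

$$\mathcal Y_j=\mathcal U_j+\gamma\,\mathcal R(\mathcal U_j)\times_jD_j\quad(j=1,2,3),$$

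where $\mathcal U_1=\mathcal Y$, $\mathcal U_2=(\mathcal Y_1+2\mathcal Y)/3$ and $\mathcal U_3=(\mathcal Y_1+\mathcal Y_2+\mathcal Y)/3$, and returns $(\mathcal Y_1+\mathcal Y_2+\mathcal Y_3)/3$.

The iteration matrix of GI and DGI is $I-\frac\gamma d\widehat M$, with $\widehat M=M^TM$ and $\widehat M=DM$ respectively. That of NMGI is

$$T=\left(\tfrac43I-E_3\right)\left[\left(\tfrac43I-E_2\right)(I-E_1)-\tfrac13I\right]-\tfrac13I,\qquad E_j=\tfrac\gamma3D_j^{(j)}M.\tag{2.1}$$

An algorithm *converges* if its error tends to zero for every initial tensor, that is, if the spectral radius $\rho$ of its iteration matrix is less than one.

The eigenvalues of $\widehat M$ are positive for GI when $M$ is nonsingular, and for DGI when the $V_j$ are symmetric positive definite. In these cases the algorithm converges exactly for $0<\gamma<\gamma_{\max}$, and

$$\gamma_{\max}=\frac{2d}{\lambda_{\max}},\qquad\gamma_{\rm opt}=\frac{2d}{\lambda_{\max}+\lambda_{\min}},\qquad\rho_{\rm opt}=\frac{\lambda_{\max}-\lambda_{\min}}{\lambda_{\max}+\lambda_{\min}},\tag{2.2}$$

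where the eigenvalues are those of $\widehat M$; compare [19, Theorem 3.1].

**Definition 2.2.** A *two-mode matrix* is a real symmetric matrix on $\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_d}$ given in the form

$$G=Z+\sum_{r=1}^RA_r^{(i_r)}B_r^{(j_r)},\qquad Z=\bigoplus_jZ_j,\qquad i_r\ne j_r.\tag{2.3}$$

Its *degree* $\Delta$ is the largest number of indices $r$ that involve one mode.

We shall obtain two-mode matrices from graphs. Suppose each mode has a finite set of states, and call a $d$-tuple of states a *configuration*. A *move* applies two partial injections to two modes and joins each configuration in its domain to its image by an edge. If $A$ and $B$ are the zero-one matrices of the injections, these edges have the Laplacian

$$A^TA\otimes B^TB+AA^T\otimes BB^T-A\otimes B-A^T\otimes B^T.$$

Thus each move contributes four terms to (2.3).

**Lemma 2.1.** *Let $\mathcal L$ be the Laplacian of a connected multigraph with at most $N$ vertices, and let $\Pi$ be diagonal with nonnegative integer entries. Then $\lambda_{\min}(\mathcal L+\Pi)=0$ if $\Pi=0$, and $\lambda_{\min}(\mathcal L+\Pi)\ge N^{-2}$ otherwise.*

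**Proof.** The constant vector gives the first claim. A unit vector $y$ has an entry with $y_v^2\ge1/N$. Join $v$ by a simple path to a vertex where $\Pi\ge1$. The Cauchy–Schwarz inequality along this path gives $y_v^2\le N\,y^T(\mathcal L+\Pi)y$. □

**Lemma 2.2** ([23, Theorem 1]). *There are a fixed finite alphabet $\Sigma$ and a fixed set of reversible rules, each replacing two adjacent letters by two letters, for which it is PSPACE-complete to decide whether one given word can be transformed into another of the same length.*

**Lemma 2.3** ([20, Theorem 3] and [18]). *Let $G$ be a sum of polynomially many symmetric matrices of polynomially bounded norm, each acting on a bounded number of modes of bounded size. Given $b-a\ge1/\mathrm{poly}(d)$, distinguishing $\lambda_{\max}(G)\ge b$ from $\lambda_{\max}(G)\le a$ is in QMA. It is QMA-complete for $G=\sum c_{ij}(\mathsf x^{(i)}\mathsf x^{(j)}+\mathsf z^{(i)}\mathsf z^{(j)})$, with real weights on the edges of a square lattice.*

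By the sparsification lemma [14], SETH [13] can be stated as follows. For every $\eta>0$ there are $k$ and $c$ such that satisfiability of $k$-CNF formulas with $n$ variables and at most $cn$ clauses cannot be decided in time $O(2^{(1-\eta)n})$.

## 3. An embedding theorem for the GI and DGI algorithms

Fix a two-mode matrix $G$ and rational numbers $\varepsilon>0$ and $0<\theta\le\frac12$. Let $\Gamma\ge2$ be an integer bounding $d$, $R$, $1/\varepsilon$, $1/\theta$ and the norms of all $Z_j,A_r,B_r$.

A quantity is *moderate* if its norm is at most $\Gamma^c$ for an absolute constant $c$. The notation $O_*(\cdot)$ hides a moderate factor that does not depend on the parameter displayed. Each large or small parameter below is taken to be $\Gamma^{\pm c}$, with the absolute integers $c$ chosen sufficiently large in order of appearance.

**Lemma 3.1.** *Without changing $\lambda_{\max}(G)$, one can make every $Z_j$ symmetric and every $A_r,B_r$ symmetric positive semidefinite. The new matrices are moderate, the degree is at most $4\Delta$, and mode $j$ has size at most $2^\Delta n_j$.*

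**Proof.** Let the superscripts $s$ and $a$ denote symmetric and skew-symmetric parts. Since $G$ is symmetric,

$$G=Z^s+\sum_r(A_r^sB_r^s+A_r^aB_r^a).$$

For each $r$, attach a factor $\mathbb R^2$ to mode $i_r$ and another, marked by a prime, to mode $j_r$. Replace $A_r^aB_r^a$ by

$$(A_r^a\otimes J)(B_r^a\otimes J')+\Gamma^2(\mathsf x\mathsf x'+\mathsf z\mathsf z'-2I).$$

All factors are now symmetric. The involutions $\mathsf x\mathsf x'$ and $\mathsf z\mathsf z'$ commute, and their product is $JJ'$. On their joint eigenspace with eigenvalues $(1,1)$ the new term equals $A_r^aB_r^a$. On the other three it is $\preceq A_r^aB_r^a$. Hence the largest eigenvalue is unchanged.

Finally, add $\Gamma^2I$ to every factor and compensate in $Z$. □

The next lemma replaces all the interactions by the square of one diagonal Kronecker sum.

**Lemma 3.2.** *There are moderate diagonal matrices $H_j$ and moderate symmetric matrices $W_j$, of size at most $32^\Delta n_j$, whose Kronecker sums satisfy*

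$$|\lambda_{\max}(W-H^2)-\lambda_{\max}(G)|\le\varepsilon/3.$$

*The spectrum of $W-H^2$ is unchanged if any of the $H_j$ are replaced by $-H_j$.*

**Proof.** Apply Lemma 3.1 and put $\lambda=\lambda_{\max}(G)$. For each term $r$ of the resulting matrix, attach two further factors $\mathbb R^2$ to the modes $i_r$ and $j_r$. Define the Kronecker sums

$$H_0=\sum_r\frac r2(\mathsf z_r+\mathsf z_r'),\qquad X=\sum_rr\left(A_r\mathsf x_r+\tfrac12B_r\mathsf x_r'\right),\qquad Z'=Z-\sum_r\left(A_r^2+\tfrac14B_r^2\right).$$

The matrix $H_0$ is diagonal, has integer entries and commutes with $Z'$.

The $r$th term of $X$ maps $\ker H_0$ into the eigenspace of $H_0^2$ for the eigenvalue $r^2$. These eigenspaces are orthogonal to each other and to $\ker H_0$. So for $p\in\ker H_0$ we have $p^TXp=0$ and

$$p^TZ'p+\|H_0^+Xp\|^2=p^T\Big(Z+\sum_rA_rB_r\mathsf x_r\mathsf x_r'\Big)p\le\lambda\|p\|^2.\tag{3.1}$$

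The inequality holds because $A_rB_r\succeq0$ and $\mathsf x_r\mathsf x_r'\preceq I$ act on different factors. Equality is attained by the tensor product of a top eigenvector of $G$ with $(e_1\otimes e_2+e_2\otimes e_1)/\sqrt2$ on each new pair of factors. This vector lies in $\ker H_0$.

Let $K\ge1$ be a moderate bound on $\|X\|$, $\|Z'\|$ and $|\lambda|$. For $t\ge6K$ put $W=Z'+tX$ and $H=tH_0$. Write a vector as $y=p+q$ with $p\in\ker H_0$ and $q\perp\ker H_0$. Then

$$y^T(W-H^2-\lambda I)y=p^T(Z'-\lambda I)p+2t(H_0q)^TH_0^+Xp-t^2\|H_0q\|^2+\xi,\tag{3.2}$$

where $\xi=q^T(Z'-\lambda I+tX)q$ satisfies $|\xi|\le3tK\|q\|^2\le3tK\|H_0q\|^2$.

Maximizing over $H_0q$ and using (3.1), we bound (3.2) above by

$$p^T(Z'-\lambda I)p+\frac{\|H_0^+Xp\|^2}{1-3K/t}\le\frac{6K^3}t\|p\|^2.$$

Conversely, take a unit $p$ attaining equality in (3.1), and $q=(H_0^+)^2Xp/t$. Then (3.2) equals $\xi\ge-3K^3/t$, and $\|y\|\ge1$. Hence $|\lambda_{\max}(W-H^2)-\lambda|\le6K^3/t$, and a moderate $t$ suffices.

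For the last claim, conjugate by $\mathsf x$ on all factors attached to mode $j$ in this proof. This fixes $W$ and changes the sign of $H_j$ only. □

The term $-H^2$ is negative semidefinite, whereas the square that occurs in $M^TM$ is positive semidefinite. We reverse the sign by a third-order effect.

**Lemma 3.3.** *For $H_j,W_j$ as above, there are moderate skew-symmetric matrices $S_j$ and moderate symmetric matrices $Y_j$ of three times the size, and $\beta_0>0$ with $1/\beta_0$ moderate, such that*

$$|\beta_0^{-1}\lambda_{\max}(Y+S^TS)-\lambda_{\max}(W-H^2)|\le\varepsilon/3.$$

**Proof.** On $\mathbb R^3$, with basis $e_0,e_1,e_2$, let

$$s(h)=\begin{pmatrix}0&-1&-1\\1&0&-h\\1&h&0\end{pmatrix}.$$

Attach a factor $\mathbb R^3$ to each mode. Let $S_j$ be block diagonal, with one block $s(h)$ for each diagonal entry $h$ of $H_j$. Let $\Lambda$ be the Kronecker sum of the matrices $\mathrm{diag}(0,1,2)$ on the new factors.

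The matrix $-\Lambda+\tau S^TS$ splits into blocks on $(\mathbb R^3)^{\otimes d}$, one for each choice $h=(h_1,\dots,h_d)$ of diagonal entries. Let $K\ge1$ be a moderate bound on $\|S\|^2$, $\|H\|^2$ and $\|W\|$.

*Step 1: one block.* The matrix $-\Lambda$ has the simple eigenvalue $0$, with eigenvector $\Omega=e_0^{\otimes d}$. Its other eigenvalues are at most $-1$. For complex $|\tau|<1/(2K)$, the block therefore has exactly one eigenvalue $\varphi_h(\tau)$ of modulus less than $\frac12$, and this eigenvalue is analytic in $\tau$.

Cauchy's estimate and the perturbation series of a simple eigenvalue [16, Chapter II] give, for $0<\tau\le1/(4K)$,

$$\varphi_h=\varphi_1\tau+\varphi_2\tau^2+\varphi_3\tau^3+O(K^4\tau^4),$$

$$\varphi_1=\|S\Omega\|^2=2d,\qquad\varphi_2=v^T\Lambda v,\qquad\varphi_3=\|Sv\|^2-2d\|v\|^2,\qquad v=\Lambda^+S^TS\Omega.$$

Call a factor *excited* if it lies in $\mathrm{span}(e_1,e_2)$. We represent components with one excited factor by vectors in $\mathbb R^2$, and components with two by $2\times2$ matrices. Put

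$$f=\begin{pmatrix}1\\1\end{pmatrix},\qquad g=\begin{pmatrix}1\\-1/2\end{pmatrix},\qquad Q=-\begin{pmatrix}1&2/3\\2/3&1/2\end{pmatrix}.$$

We have $S^TS=-S^2$, $s(h)e_0=e_1+e_2$ and $-s(h)^2e_0=2e_0+h(e_1-e_2)$. So $v$ has the component $h_jg$ at each mode $j$ and the component $Q$ at each pair $i<j$.

Call a function of $h$ *additive* if it equals $\sum_jP(h_j,d)$ for a fixed rational polynomial $P$. Then $\varphi_1$, $\varphi_2$ and $\|v\|^2$ are additive. The mutually orthogonal components of $Sv$ are as follows.

| Excited modes | Component of $Sv$ |
|---|---|
| none | $-\frac12\sum_jh_j$ |
| $j$ | $h_j^2Jg-(d-1)Qf$ |
| $i<j$ | $h_iw+h_jw^T$ |
| three modes | a fixed tensor, independent of $h$ |

Here

$$w=gf^T+JQ=\begin{pmatrix}5/3&3/2\\-3/2&-7/6\end{pmatrix},\qquad\operatorname{tr}(w^2)=-\frac{13}{36}.$$

The cross term in $\|h_iw+h_jw^T\|_F^2$ is $2h_ih_j\operatorname{tr}(w^2)$. Hence $\|Sv\|^2$ is an additive function plus $(\frac14-\frac{13}{36})(\sum_jh_j)^2$. Therefore

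$$\varphi_h=\sum_j\phi(h_j)-\frac{\tau^3}9\Big(\sum_jh_j\Big)^2+O(K^4\tau^4),\tag{3.3}$$

where $\phi$ has degree at most four and its coefficients are fixed rational polynomials in $d$ and $\tau$.

For these $\tau$ we have $\varphi_h\ge0$, and the other eigenvalues of the block are at most $-\frac34$. A unit eigenvector $\psi_h$ satisfies $(\Lambda+\varphi_hI)\psi_h=\tau S^TS\psi_h$. Its component orthogonal to $\Omega$ thus has norm at most $K\tau$, and $\|\psi_h-\Omega\|\le2K\tau$ for the appropriate sign.

*Step 2: all blocks.* Put $\Phi=\bigoplus_j\phi(H_j)$ and

$$F=-\Lambda+\tau S^TS-\Phi+\frac{\tau^3}9W.$$

Partition $F$ with respect to the span of the vectors $\psi_h$, one from each block, and its orthogonal complement. Only the term containing $W$ couples these two subspaces. By the bound on $\psi_h-\Omega$, the compression of $W$ to the first is $W+O(K^2\tau)$.

By (3.3) and $\varphi_h\ge0$, we also have $\Phi\succeq-O(K^4\tau^4)I$. For small $\tau$ it follows that

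$$F_{11}=\frac{\tau^3}9(W-H^2)+O(K^4\tau^4),\qquad\|F_{12}\|\le K\tau^3,\qquad F_{22}\preceq-\tfrac12I,\qquad F_{11}\succeq-\tfrac14I.$$

Completing the square gives $0\le\lambda_{\max}(F)-\lambda_{\max}(F_{11})\le4\|F_{12}\|^2$. Hence

$$\lambda_{\max}(F)=\frac{\tau^3}9\big(\lambda_{\max}(W-H^2)+O_*(\tau)\big).$$

Take $Y=(-\Lambda-\Phi+\tau^3W/9)/\tau$, which is a Kronecker sum, and $\beta_0=\tau^2/9$. □

**Theorem 3.1.** *Let $G$, $\varepsilon$ and $\theta$ be as above. For each of the following statements one can construct rational matrices $V_j$ with*

$$L_j\le3\cdot32^\Delta n_j+1,\qquad\|V_j-I\|\le\theta,$$

*and rational numbers $\alpha\in[d^2,2d^2]$ and $\beta>0$, with $1/\beta$ moderate, for which it holds.*

*(i) $|\lambda_{\max}(M^TM)-\alpha-\beta\lambda_{\max}(G)|\le\beta\varepsilon$ and $\lambda_{\min}(M^TM)=d^2(1-\theta)^2$.*

*(ii) The $V_j$ are symmetric positive definite, $|\lambda_{\max}(DM)-\alpha-\beta\lambda_{\max}(G)|\le\beta\varepsilon$ and $\lambda_{\min}(DM)=d^2(1-\theta)^2$.*

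*(iii) $|\lambda_{\min}(M^TM)-\alpha+\beta\lambda_{\max}(G)|\le\beta\varepsilon$.*

*For bounded $\Delta$, the construction takes time polynomial in $\log\Gamma$ and the input length. If the matrices of each mode in (2.3) share a block diagonal structure, it can be carried out block by block and preserves that structure.*

**Proof.** We first construct matrices $V_j'$ satisfying the three approximations, with Kronecker sum $M'$. Let $\delta>0$ be small.

(i) With $S_j,Y_j$ from Lemma 3.3, put $V_j'=I+d(\delta S_j+\frac12\delta^2Y_j)$. Then $M'=d(I+\delta S+\frac12\delta^2Y)$. Since $S^T=-S$,

$$M'^TM'=d^2\big(I+\delta^2(Y+S^TS)+O_*(\delta^3)\big).\tag{3.4}$$

Take $\alpha=d^2$ and $\beta=d^2\delta^2\beta_0$.

(iii) Use (3.4) with $S_j=H_j\otimes J$ and $Y_j=-W_j\otimes I_2$. Diagonalizing each $J$ over $\mathbb C$ turns $Y+S^TS$ into a direct sum of the matrices $(\bigoplus_j\pm H_j)^2-W$. By Lemma 3.2, they all have the spectrum of $H^2-W$. Take $\alpha=d^2$ and $\beta=d^2\delta^2$.

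(ii) Let $e=O_*(\delta)$ be a rational upper bound on all the numbers $d\delta(\|H_j\|+\|W_j\|)$, with $e\le\frac14$. Put

$$D_j'=I+d\delta H_j,\qquad P_j=(1+4e)(I-d\delta H_j+d\delta^2W_j),$$

$$V_j'=\begin{pmatrix}D_j'&P_j-D_j'\\P_j-D_j'&D_j'\end{pmatrix}.\tag{3.5}$$

The diagonal part of $V_j'$ is $\mathrm{diag}(D_j',D_j')$. The orthogonal change of basis to sums and differences fixes this matrix and turns $V_j'$ into $\mathrm{diag}(P_j,2D_j'-P_j)$.

Since $(1+4e)(1-e)\ge1+e$, we have $P_j\succeq D_j'$, and so $2D_j'-P_j\preceq P_j$. The largest eigenvalue of the DGI matrix is therefore that of

$$D'^{1/2}PD'^{1/2}=d^2(1+4e)\big(I+\delta^2(W-H^2)+O_*(\delta^3)\big).$$

Take $\alpha=d^2(1+4e)$ and $\beta=\alpha\delta^2$.

In all cases choose $\delta$ so small that the remainder contributes at most $\beta\varepsilon/3$ and $\sum_j\|V_j'-I\|\le\theta/2$. In case (iii) put $V_j=V_j'$. In cases (i) and (ii) put $V_j=\mathrm{diag}(V_j',1-\theta)$.

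In these two cases $M$ and $D$ split into $2^d$ blocks. A block that uses $k$ of the new scalar entries is within $\theta/2$ of $(d-k\theta)I$, and it equals $d(1-\theta)$ when $k=d$. So the largest eigenvalue of $\widehat M$ is attained at $k=0$, and the smallest at $k=d$.

Apart from this last scalar entry, each mode was built from its own matrices by sums, products, transposes and Kronecker products with explicit matrices. The scalars used have $O(\log\Gamma)$ bits. This proves the final assertions. □

**Corollary 3.1.** *Suppose $|\lambda_{\max}(G)|\ge2\varepsilon$. In cases (i) and (ii), the GI and DGI algorithms respectively, with $\gamma=2d/\alpha$, converge if and only if $\lambda_{\max}(G)<0$, and $1/|\rho-1|$ is moderate.*

*For an absolute constant $c$, the sign of $\lambda_{\max}(G)$ is also determined by an approximation, to absolute error $\Gamma^{-c}$, of any one of the following: $\gamma_{\max}$, $\gamma_{\rm opt}$ or $\rho_{\rm opt}$ in cases (i) and (ii); $\sigma_{\max}(M)$ or $\kappa(M)$ in case (i); $\sigma_{\min}(M)$ in case (iii).*

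**Proof.** In cases (i) and (ii), the number $\gamma\lambda_{\max}(\widehat M)/d-2$ has the sign of $\lambda_{\max}(G)$ and modulus at least $2\beta\varepsilon/\alpha$. Also $\gamma\lambda_{\min}(\widehat M)/d\ge\frac14$. This gives the first claim.

All eigenvalues of $\widehat M$ lie in $[d^2/4,9d^2/4]$, and in cases (i) and (ii) the smallest is known. So the eigenvalue approximated in Theorem 3.1 is a function of each listed quantity, with a Lipschitz constant polynomial in $d$. □

## 4. Convergence conditions and optimal parameters for variable order

**Theorem 4.1.** *There is an absolute constant $L_0$ with the following property. Fix a rational $0<\theta\le\frac12$, and consider inputs $V_1,\dots,V_d$ with $d$ arbitrary, $L_j\le L_0$ and $\|V_j-I\|\le\theta$. Let $q$ be a positive integer given in unary. The following hold for the GI algorithm, and for the DGI algorithm restricted to symmetric $V_j$.*

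*(i) Deciding convergence for a given $\gamma>0$ is PSPACE-complete.*

*(ii) Under the promise $|\rho-1|\ge1/q$, deciding divergence is QMA-complete.*

*(iii) Computing any of $\gamma_{\max}$, $\gamma_{\rm opt}$, $\rho_{\rm opt}$ is PSPACE-hard to absolute error $2^{-q}$ and QMA-hard to absolute error $1/q$.*

*Without the symmetry restriction, (iii) also holds for $\sigma_{\max}(M)$, $\sigma_{\min}(M)$ and $\kappa(M)$.*

**Proof.** *Membership.* By (2.2), convergence is equivalent to negative definiteness of

$$M^TM-\frac{2d}\gamma I\qquad\text{or}\qquad DMD-\frac{2d}\gamma D,\tag{4.1}$$

respectively. These matrices have exponential size. Their entries are computable in polynomial time and have a common denominator of polynomial length. Integer determinants can be computed in polylogarithmic space [5, 6], so their leading principal minors can be tested in polynomial space.

For (ii) we may assume $8/(9d)\le\gamma\le8/d$, since otherwise the answer follows from $d^2/4\le\lambda_{\max}(\widehat M)\le9d^2/4$. The matrices (4.1) are sums of symmetric terms acting on at most three modes. Since $D\succeq(d/2)I$, the promise keeps their largest eigenvalue an inverse polynomial away from zero. Lemma 2.3 applies.

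*QMA-hardness.* The lattice matrices of Lemma 2.3 are two-mode matrices of degree at most eight. Subtract $\frac12(a+b)I$ and apply Corollary 3.1 with $\varepsilon=(b-a)/4$. Here $\Gamma$ is polynomial in $d$.

*PSPACE-hardness.* Let $u,w\in\Sigma^d$ be an instance of Lemma 2.2. Give each mode the states $\Sigma\cup\{a,a',b,b'\}$, with four new letters. Call a word *legal* if it lies in $\Sigma^d$ or, for some $k\ge0$, in $a^ka'\Sigma^{d-k-1}$ or $b^kb'\Sigma^{d-k-1}$. Equivalently, its last letter is neither $a$ nor $b$, and each adjacent pair has one of the forms

$$aa,\quad aa',\quad a'\Sigma,\quad bb,\quad bb',\quad b'\Sigma,\quad\Sigma\Sigma.$$

Let $\mathcal L$ be the Laplacian of the following moves:

- the rules of Lemma 2.2 at every position;
- $u_1\leftrightarrow a'$ and $w_1\leftrightarrow b'$ at the first position;
- $a'u_{j+1}\leftrightarrow aa'$ and $b'w_{j+1}\leftrightarrow bb'$ at positions $j,j+1$.

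All moves preserve legality. Decode a legal word by replacing $a,a'$ at position $j$ by $u_j$, and $b,b'$ by $w_j$. Every legal word is connected to its decoding, and a move changes the decoding by at most one rule. Hence $a^{d-1}a'$ is connected to $b^{d-1}b'$ exactly when $u$ can be transformed into $w$.

Let the diagonal matrix $\Pi$ count the violated legality conditions, plus one if the last letter is $b'$. Let $\Theta$ be the diagonal indicator that the last letter is $a'$. With $N=(|\Sigma|+4)^d$, put

$$G=N^{-2}\Theta-\mathcal L-\Pi.$$

This is a two-mode matrix of bounded degree, with modes of bounded size.

If $u$ can be transformed into $w$, then $\Pi$ is nonzero on every component on which $\Theta$ is nonzero. Lemma 2.1 gives $\lambda_{\max}(G)\le0$. Otherwise $\Pi$ vanishes on the component of $a^{d-1}a'$, and the indicator vector of that component gives $\lambda_{\max}(G)\ge N^{-3}$.

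Apply Corollary 3.1 to $G-\frac12N^{-3}I$ with $\varepsilon=\frac14N^{-3}$. Since $\log\Gamma=O(d)$, the reduction takes polynomial time. □

Consequently, unless NP = PSPACE, neither convergence nor divergence always has a short certificate that can be checked in polynomial time from the $V_j$ and $\gamma$. For symmetric positive definite coefficients, the GI threshold is simply $2d/(\sum_j\lambda_{\max}(V_j))^2$. On this class the difficulty is created by the diagonal substitution itself.

## 5. Convergence conditions and condition numbers for fixed order

In this section the $V_j$ are block diagonal, have size at most $L$, and are given by their blocks. The input then has length $L^{1+o(1)}$. Treating the diagonal blocks of $M$ one at a time solves each problem below in time $L^{d+o(1)}$. We show that the exponent cannot be lowered.

**Theorem 5.1.** *Assume SETH and fix $d\ge2$. There is a constant $C=C(d)$ with the following property. Consider inputs whose block sizes and entry lengths are at most $(\log L)^C$, and a parameter $\gamma$ with $|\rho-1|\ge(\log L)^{-C}$. For no $\eta>0$ can convergence be decided in time $O(L^{d-\eta})$ in any one of the following cases:*

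*(i) the GI algorithm, with $\|V_j-I\|\le\frac12$;*

*(ii) the DGI algorithm, with symmetric $V_j$ and $\|V_j-I\|\le\frac12$;*

*(iii) the NMGI algorithm, with $d=3$ and symmetric positive definite $V_j$.*

*In cases (i) and (ii), the same bound holds for computing $\gamma_{\max}$, $\gamma_{\rm opt}$ or $\rho_{\rm opt}$ to absolute error $(\log L)^{-C}$.*

**Proof.** Take a formula with $n$ variables and $m\le cn$ clauses, where $n\ge c$. Split the variables into $d$ groups of size at most $\lceil n/d\rceil$.

A state of mode $j$ is $(a_j,\ell_j,r_j,s_j)$. Here $a_j$ is an assignment to group $j$, the counters $\ell_j,r_j$ lie in $\{1,\dots,m\}$, and $s_j\in\{0,1,2\}$. In modes $1$ and $d$ the two counters are identified. The mode *fails* if $\ell_j=r_j$ and $a_j$ makes no literal of clause $r_j$ true. We allow $s_j=2$ only when the mode fails.

A configuration is *legal* if $r_j=\ell_{j+1}$ for all $j<d$ and $s_1\cdots s_d$ has the form $2\cdots2\,1\,0\cdots0$. Between modes $j$ and $j+1$ there are two moves:

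- if $s_j,s_{j+1}\ne2$, increase both $r_j$ and $\ell_{j+1}$ by one, when both are less than $m$;
- if mode $j$ fails, change $(s_j,s_{j+1})$ from $(1,0)$ to $(2,1)$.

These moves and their inverses preserve legality and the assignment. Let $\mathcal L$ be their Laplacian. Let $\Pi$ be the sum of $\sum_j(r_j-\ell_{j+1})^2$, the number of pairs $s_js_{j+1}\notin\{22,21,10,00\}$, and the indicators of the three events "$s_1=0$", "$s_d=2$" and "$s_d=1$ and mode $d$ fails".

Then $\Pi\ge1$ on illegal configurations. On a legal configuration, $\Pi\ge1$ forces all counters to be equal and all modes to fail, so the assignment violates a clause. A satisfying assignment therefore gives a component on which $\Pi=0$.

Conversely, suppose the assignment violates clause $k$. From any legal configuration we can undo the second move until $s=10\cdots0$, set all counters to $k$, and apply the second move $d-1$ times. This reaches a configuration with $\Pi\ge1$.

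Components have at most $N=(3m^2)^d$ vertices. By Lemma 2.1, the matrix

$$G=\tfrac12N^{-2}I-\mathcal L-\Pi$$

has $\lambda_{\max}(G)=\frac12N^{-2}$ if the formula is satisfiable, and $\lambda_{\max}(G)\le-\frac12N^{-2}$ otherwise.

It is a two-mode matrix of bounded degree, and we may take $\varepsilon=\frac14N^{-2}$ and $\Gamma=n^{O(d)}$. The matrices of mode $j$ are block diagonal, with one block of size at most $3m^2$ for each $a_j$. Theorem 3.1 with $\theta=\frac12$ gives coefficients with $L=2^{n/d}n^{O(1)}$, in time $2^{n/d}n^{O(1)}$. By Corollary 3.1, an algorithm with running time $O(L^{d-\eta})$, where $0<\eta<1$, would decide satisfiability in time $2^{(1-\eta/d)n}n^{O(1)}$. This contradicts SETH, and proves (i), (ii) and the last assertion.

For (iii), apply Lemma 3.2 to the same $G$. Define

$$W_j'=\tfrac32(W_j-H_j^2)\quad(j=1,2),\qquad W_3'=\tfrac32W_3+\tfrac52H_3^2,$$

$$D_1'=3(I+\delta H_1),\qquad D_2'=4(I+\delta H_2),\qquad D_3'=16(I-\delta H_3),$$

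$$P_1=4I+26\delta^2W_1',\qquad P_2=5I+26\delta^2W_2',\qquad P_3=17I+26(\delta H_3+\delta^2W_3').$$

Form the coefficient matrices by (3.5), and take $\gamma=1/26$. They are symmetric positive definite for small $\delta$. As before, the iteration matrix splits into eight parts, according to the choice of $P_j$ or $2D_j'-P_j$ in each mode.

If some $2D_j'-P_j$ is chosen, then $\gamma M=sI+O_*(\delta)$ with $s\in\{\frac{10}{13},\frac{11}{13},\frac{12}{13}\}$. By (2.1),

$$T=\Big[\tfrac49(4s-1)\big(1-4(1-s)^2\big)-\tfrac13\Big]I+O_*(\delta).$$

The scalar lies in $(0,0.9)$, so these parts converge for small $\delta$.

In the remaining part $\gamma M=I+\delta H_3+\delta^2W'$, and

$$\begin{aligned}I-E_1&=-\delta(H_1+H_3)+O_*(\delta^2),\\ \tfrac43I-E_2&=-\tfrac43\delta(H_2+H_3)+O_*(\delta^2),\\ \tfrac43I-E_3&=-4I-\tfrac{16}3\delta^2(W'-H_3^2)+O_*(\delta^3).\end{aligned}$$

Since $2(H_2+H_3)(H_1+H_3)=H^2-H_1^2-H_2^2+H_3^2$, substitution in (2.1) gives

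$$T=I+\tfrac83\delta^2(W-H^2)+O_*(\delta^3).$$

The remainder need not be symmetric. However, both sides are block diagonal, with one block of moderate size for each assignment. By the Bauer–Fike theorem and continuity, a perturbation $E$ of a symmetric matrix of size $N'$ moves its eigenvalues, suitably matched, by at most $2N'\|E\|$. Hence

$$\rho(T)=1+\tfrac83\delta^2\lambda_{\max}(W-H^2)+O_*(\delta^3).$$

For a sufficiently small inverse polynomial $\delta$, the NMGI algorithm diverges exactly when the formula is satisfiable, and $|\rho-1|\ge n^{-O(1)}$. We conclude as before. □

Theorem 5.1 concerns accurate computation for well-conditioned equations. When the condition number is allowed to grow slowly, even its order of magnitude is hard to find. This also applies to the speed of the optimal GI algorithm, since $1-\rho_{\rm opt}=2/(\kappa(M)^2+1)$.

**Theorem 5.2.** *Assume SETH and fix $d\ge2$. For no $\eta>0$ can $\kappa(M)$, or $\sigma_{\min}(M)$, be approximated within a factor $2^{(\log L)^{1/3}}$ in time $O(L^{d-\eta})$. This holds even when the block sizes, the entry lengths and $\kappa(M)$ are at most $2^{(\log L)^{0.95}}$.*

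**Proof.** *Step 1: a gap in inner products.* This step follows [1, 2, 15]. Split a formula with $m\le cn$ clauses as before. Put $q=\lceil\sqrt m\rceil$, and choose a prime $p$ between $2^{n^{0.4}}$ and $4\cdot2^{n^{0.4}}$. For large $n$ we have $p>dq$.

Index the clauses by pairs $(r,z)\in\{1,\dots,q\}^2$, with repetitions if necessary. For an assignment $a_j$ to group $j$, let $P_{j,r}\in\mathbb F_p[z]$ be the polynomial of degree less than $q$ whose value at $z\in\{1,\dots,q\}$ is $0$ if $a_j$ satisfies clause $(r,z)$, and $1$ otherwise. The polynomial

$$\Psi_a=\sum_r\prod_jP_{j,r}$$

has degree less than $dq$. It vanishes on $\{1,\dots,q\}$ exactly when $a=(a_1,\dots,a_d)$ satisfies the formula.

We form zero-one vectors with $N=p^{dq+1}$ coordinates, indexed by $t=(z,(y_{j,r}))\in\mathbb F_p^{dq+1}$.

- For $j\ge2$, each $a_j$ gives a vector $f_j$, with $f_j(t)=1$ exactly when $y_{j,r}=P_{j,r}(z)$ for all $r$.
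- For $j=1$, there is one vector for each pair $(a_1,\Psi)$, where $\Psi$ has degree less than $dq$ and vanishes on $\{1,\dots,q\}$. It is defined by the same condition together with $\sum_r\prod_jy_{j,r}=\Psi(z)$.

Then

$$\langle f_1,\dots,f_d\rangle:=\sum_t\prod_jf_j(t)=\#\{z\in\mathbb F_p:\Psi_a(z)=\Psi(z)\}.$$

The maximum of this quantity is $p$ if the formula is satisfiable, and less than $dq$ otherwise.

*Step 2: the coefficient matrices.* Number the coordinates $1,\dots,N$, and put $K=4^dN$ and $\xi=\frac12(5N)^{-d}$. For a vector $f_j$, work in $\mathbb R^{N+2}$ with orthonormal basis $e_1,\dots,e_N,u,v$. Let

$$F_{j,t}=(e_t+Kf_j(t)u)(e_t+Kv)^T\quad(1\le t\le N),\qquad F_{j,0}=I-\sum_{t=1}^NF_{j,t}.$$

These are mutually annihilating projectors, and $\sum_{t=0}^N\|F_{j,t}\|\le5NK^2$. For $t\ge1$ put

$$\omega_{j,t}=tN^{j-1}\quad(j<d),\qquad\omega_{d,t}=-t\sum_{j<d}N^{j-1},$$

and put $\omega_{j,0}=3N^{d-1}$. The integer $\sum_j\omega_{j,t_j}$ is positive if some $t_j=0$. Otherwise it equals $\sum_{j<d}(t_j-t_d)N^{j-1}$ with $|t_j-t_d|<N$, and it vanishes exactly when all $t_j$ are equal.

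Let $V_j'$ have one block $\frac\xi dI+\sum_{t=0}^N\omega_{j,t}F_{j,t}$ for each vector $f_j$. The block $M_f$ of the Kronecker sum belonging to $(f_1,\dots,f_d)$ satisfies

$$M_f^{-1}=\sum_{t_1,\dots,t_d}\Big(\xi+\sum_j\omega_{j,t_j}\Big)^{-1}\bigotimes_jF_{j,t_j}=\frac1\xi\sum_{t=1}^N\bigotimes_jF_{j,t}+E,$$

with $\|E\|\le2(5NK^2)^d$.

Since $\|F_{j,t}-K^2f_j(t)uv^T\|\le3K$, the product $\bigotimes_jF_{j,t}$ is within $4^dK^{2d-1}$ of $K^{2d}\prod_jf_j(t)\,(uv^T)^{\otimes d}$. Therefore

$$\Big|\,\xi K^{-2d}\|M_f^{-1}\|-\langle f_1,\dots,f_d\rangle\Big|\le2.$$

Choose an integer $\mu=N^{O(d)}$, depending only on $N$ and $d$, with $\mu\ge1+\sum_j\|V_j'\|$. Put $V_j=\mathrm{diag}(V_j',\mu)$. Then $\|M\|=d\mu$. The new blocks have smallest singular value at least one, whereas $\|M_f^{-1}\|\ge1/\xi>1$. Hence $\|M^{-1}\|=\max_f\|M_f^{-1}\|$.

So $\kappa(M)$ and $\sigma_{\min}(M)$ each separate satisfiable from unsatisfiable formulas by a factor of at least $(p-2)/(dq+2)$. We have $N=2^{O(n^{0.9})}$ and $L=2^{n/d+o(n)}$. For large $n$ the factor exceeds $2^{2(\log L)^{1/3}}$, and the stated bounds on the input hold. The construction takes time $2^{n/d+o(n)}$, and the contradiction with SETH follows as in Theorem 5.1. □

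## 6. Approximation of the optimal parameter of the GI algorithm

We now show that a bounded number of modes, together with the numerical ranges of the others, determine the optimal GI parameter to any fixed accuracy. Let $\mathcal F(V)$ denote the complex numerical range of $V$. Put $V_j^0=V_j-(\operatorname{tr}V_j/L_j)I$, and order the modes so that $\|V_j^0\|$ is nonincreasing.

**Theorem 6.1.** *For $1\le k<d$, let $M_k=\bigoplus_{j\le k}V_j$ and $\mathcal F=\sum_{j>k}\mathcal F(V_j)$. Define*

$$s_+=\max_{z\in\mathcal F}\sigma_{\max}(M_k+zI),\qquad s_-=\min_{z\in\mathcal F}\sigma_{\min}(M_k+zI).$$

*Then $|\sigma_{\max}(M)-s_+|$ and $|\sigma_{\min}(M)-s_-|$ are at most $12\|M\|/\sqrt k$.*

*Consequently, if $M$ is nonsingular and $L_j\le L$ with $L\ge2$, the GI parameters $\gamma_{\max}$ and $\gamma_{\rm opt}$ can be computed to relative error $\varepsilon\in(0,1)$ in time $L^{O(1/\varepsilon^2)}$ times a polynomial in the input length.*

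**Proof.** The spread $\lambda_{\max}-\lambda_{\min}$ is additive over Hermitian Kronecker sums, and it bounds the norm of a traceless Hermitian matrix. Applying this to the Hermitian and skew-Hermitian parts of $M$ gives $\sum_j\|V_j^0\|\le4\|M\|$. Hence

$$\sum_{j>k}\|V_j^0\|^2\le16\|M\|^2/k.\tag{6.1}$$

Write $C=\bigoplus_{j>k}V_j=X+iY$ with $X,Y$ Hermitian. Comparing support functions shows that $\mathcal F(C)=\mathcal F$. Since $2i[X,Y]=\sum_{j>k}[(V_j^0)^*,V_j^0]$, we have $\|[X,Y]\|\le\zeta:=8\|M\|^2/k$.

Given $z\in\mathcal F$, choose unit vectors $x_j$ with $z=\sum_{j>k}z_j$ and $z_j=x_j^*V_jx_j$. For $x=\bigotimes_{j>k}x_j$, orthogonality and (6.1) give

$$\|(C-zI)x\|^2=\sum_{j>k}\|(V_j-z_jI)x_j\|^2\le16\|M\|^2/k.$$

Testing $M$ on vectors $y\otimes x$ yields $\sigma_{\max}(M)\ge s_+-4\|M\|/\sqrt k$ and $\sigma_{\min}(M)\le s_-+4\|M\|/\sqrt k$.

For the reverse inequalities, let $g>0$ be such that $g^2$ is the centered Gaussian density of variance $\ell^2=\zeta/4$. For a vector $\psi$ and $z=a+ib$, put

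$$\psi_z=g(Y-bI)\,g(X-aI)\,\psi.$$

The map $\psi\mapsto(\psi_z)$ is an isometry into $L^2(da\,db)$, and it commutes with $M_k$. Plancherel's theorem and $\|[e^{itX},Y]\|\le|t|\zeta$ give

$$\int\big\|[g(X-aI),Y]\psi\big\|^2da\le\zeta^2\|g'\|_{L^2}^2\|\psi\|^2=\frac{\zeta^2}{4\ell^2}\|\psi\|^2,$$

and the same holds with $X$ and $Y$ exchanged.

Let $\|\psi\|=1$. Each of $(C\psi)_z-z\psi_z$ and $(C-zI)\psi_z$ is a sum of three terms. One contains $(X-aI)g(X-aI)$, one contains $(Y-bI)g(Y-bI)$, and one contains such a commutator. So each has $L^2$ norm at most $2\ell+\zeta/(2\ell)=2\sqrt\zeta$.

By the first bound, $\|M\psi\|$ is within $2\sqrt\zeta$ of the $L^2$ norm of $(M_k+zI)\psi_z$. Moreover,

$$\big(s_--\operatorname{dist}(z,\mathcal F)\big)\|\psi_z\|\le\|(M_k+zI)\psi_z\|\le\big(s_++\operatorname{dist}(z,\mathcal F)\big)\|\psi_z\|,$$

and $\operatorname{dist}(z,\mathcal F)\|\psi_z\|\le\|(C-zI)\psi_z\|$. The second bound now gives

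$$s_--4\sqrt\zeta\le\|M\psi\|\le s_++4\sqrt\zeta.$$

Since $4\sqrt\zeta\le12\|M\|/\sqrt k$, the estimates follow.

For the algorithm, take $k$ of order $\varepsilon^{-2}$, and treat $M$ directly if $d\le k$. The set $\mathcal F$ has diameter at most $2\|M\|$, and its support function is a sum of largest eigenvalues of Hermitian matrices of size at most $L$. Singular values of $M_k+zI$ are 1-Lipschitz in $z$. Hence a grid of $O(\varepsilon^{-2})$ points gives $s_\pm$ to error $O(\varepsilon\|M\|)$, and (2.2) completes the proof. □

## 7. Conclusions

The eigenvalues of a Sylvester tensor operator separate over the modes. Its extreme singular values, and the largest eigenvalue of its DGI matrix, can instead encode arbitrary two-mode interactions. As a result, exact convergence tests for GI and for symmetric positive definite DGI are PSPACE-complete when the order varies. For fixed order, SETH implies that they need time essentially proportional to the number of unknowns, and the same is true for NMGI of order three. Under these complexity assumptions, the exact conditions sought in [19] cannot in general be evaluated at the cost of processing the coefficient matrices alone. For the optimal GI parameter, every fixed relative accuracy is attainable in polynomial time, while inverse polynomial accuracy is QMA-hard.

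These are worst-case results, and they do not exclude useful sufficient conditions or exact formulas for special families. The constant $L_0$ in Theorem 4.1 is large, and its smallest value remains open. We have not determined the complexity of the optimal NMGI parameter, or of deciding whether some parameter makes DGI converge for nonsymmetric coefficients.
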